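\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\fg}{{\mathfrak g}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\erfc}{erfc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}


\begin{document}

\title[On the boundedness of the optimal gain operator]{On the boundedness of the optimal gain operator: a converse to the singular estimate theory, and the clamped thermoelastic plate}
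\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the linear-quadratic problem with an unbounded control operator, a singular estimate $\|e^{At}B\|\le Nt^{-\gamma}$, $\gamma<1$, is known to yield a bounded feedback gain. We prove a converse for exponentially stable systems on Hilbert spaces whose control operator is $L^p$-admissible for some finite $p$. If the infinite horizon gain is bounded for every compact observation operator, then the estimate holds with $\gamma=1$, and this exponent is optimal. The estimate with a given $\gamma<1$ holds if and only if, for every bounded observation, the optimal controls on short horizons $T$ are uniformly of order $T^{1-\gamma}$.

We then consider the clamped thermoelastic plate with rotational inertia $\rho>0$ and Dirichlet thermal control, on any smooth bounded planar domain. Whenever the state cost dominates a positive multiple of the elastic or of the kinetic energy, the gain is unbounded and not even closable. When the observation is the identity of the energy space, the gain averaged over a time $\tau\to0$ has squared norm asymptotic to $\frac{2\sqrt\rho}{\pi}\log\frac1\tau$, and the worst-case loss caused by the constraint $\|u(t)\|\le\lambda$ is $\exp\big(-(\frac{\pi}{2\sqrt\rho}+o(1))\lambda^2\big)$ as $\lambda\to\infty$.
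\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

The linear-quadratic (LQ) problem asks for the control $\hat u$ that minimizes
\begin{equation}\label{e:cost}
J(u)=\int_0^T\big(\|Ry(t)\|^2+\|u(t)\|_U^2\big)\,dt\,,\qquad 0<T\le\infty\,,
\end{equation}
along the solutions of $y'=Ay+Bu$, $y(0)=x\in Y$. For $T=\infty$ one expects the feedback law $\hat u=-B^*P\hat y$, where $P$ is the optimal cost operator. In boundary control $B$ is unbounded, and much of the theory depends on whether the \emph{gain operator} $B^*P$ is nonetheless bounded on $Y$. If it is, the value of the optimal control depends continuously on the current state, measured in the energy norm.

The standard sufficient condition is the following.

\smallskip
{\bf Singular estimate of order $\gamma$.}
{\em The operator $e^{At}B$ maps $U$ into $Y$ for $t>0$, and}
\begin{equation}\label{e:SE}
\|e^{At}B\|_{\cL(U,Y)}\le N\,t^{-\gamma}\,,\qquad 0<t\le1\,.
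\end{equation}

\smallskip\noindent
Parabolic problems satisfy \eqref{e:SE} with $\gamma<1$. Avalos and Lasiecka \cite{AL96} found that this estimate produces a bounded gain even when the semigroup is not analytic. A complete Riccati theory was then built on it; see \cite{L02,LT04}. Hyperbolic problems lie at the other extreme. There $P$ is often an isomorphism, in which case the gain can be bounded only if $B$ is; see \cite{FLT}, and \cite{WZ} for a further pathology. The general theories of \cite{St,WW,Mik}, and the Lur'e formulation used recently in \cite{Reis}, are designed to accommodate unbounded feedbacks, and do not aim at deciding boundedness.

Coupled hyperbolic-parabolic systems lie in between. For a thermoelastic plate with thermal boundary control, Bucci and Lasiecka \cite{BL04} obtained singular estimates under several boundary conditions, but not for a clamped plate with Dirichlet control. That case led Acquistapace, Bucci and Lasiecka \cite{ABLtrace,ABL05,ABL13} to a wider class, in which only one summand of $B^*e^{A^*t}$ obeys a singular estimate. In their theory the gain is bounded on a fractional domain $\cD((-A)^\epsilon)$, $\epsilon>0$. Acquistapace and Bucci added uniqueness for the Riccati equations \cite{ABuniq} and, when $\epsilon<1-\gamma$, a description of the generator of the optimal state semigroup \cite{AB}. The exponent $\epsilon$ enters all these results.

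That the singular estimate and the boundedness of the gain are lost in this setting is asserted in the Introduction of \cite{ABL13}; see also \cite[Remark~2.8]{BL10} for a fluid-elasticity model. To our knowledge, however, the available estimates of the gain are all upper bounds, and no converse to the singular estimate theory is known. We are led to ask:

\smallskip
{\bf Questions.}
{\em Is a singular estimate necessary for the gains to be bounded? Can one take $\epsilon=0$ for the clamped plate and its physical energy? If not, by how much does boundedness fail?}

\smallskip
Theorems~\ref{t:infinite} and~\ref{t:finite} answer the first question. If the gain is bounded for all observations, then \eqref{e:SE} holds with $\gamma=1$, and each order $\gamma<1$ is characterized by the size of the optimal controls on short horizons. Theorems~\ref{t:plate} and~\ref{t:sharp} answer the other two. The gain of the clamped plate is unbounded, by exactly the square root of a logarithm, with a constant that does not depend on the shape of the plate.

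The next two subsections contain the framework and the statements. The abstract theorems are proved in Section~\ref{s:abstract}, and those on the plate in Section~\ref{s:plate}.

\subsection{Underlying framework: the gain and its size}\label{ss:framework}

Let $Y$ and $U$ be separable complex Hilbert spaces. Only $Q:=R^*R$ matters in \eqref{e:cost}, so we take $R\in\cL(Y)$.

\begin{assumptions}\label{a:basic}
The operator $A$ generates a $C_0$-semigroup on $Y$ with $\|e^{At}\|\le Me^{-\omega t}$, $\omega>0$. The operator $B\in\cL(U,[\cD(A^*)]')$ is $L^p$-admissible for some $p\in[2,\infty)$, that is,
\[
\|B^*e^{A^*\cdot}z\|_{L^{p'}(0,1;U)}\le C\|z\|_Y\,,\qquad z\in\cD(A^*)\,.
\]
\end{assumptions}

The condition on $B$ holds in the hyperbolic class, with $p=2$. It holds with any $p\ge 2$ larger than $1/(1-\gamma)$ under \eqref{e:SE} with $\gamma<1$, and also in the class of \cite{ABL13,AB}.

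Let $Lu(t)=\int_0^te^{A(t-s)}Bu(s)\,ds$. By exponential stability, $B^*e^{A^*\cdot}$ maps $Y$ boundedly into $L^1\cap L^{p'}(0,\infty;U)$. Hence $Lu$ is continuous in $Y$ when $u\in L^p_{\rm loc}$, and H\"older's inequality gives
\begin{gather}
\|Lu(t)\|\le C\,(t\wedge1)^{1/(2p)}\,\|u\|_{L^{2p}(0,t;U)}\,,\label{e:L}\\
\|(\lambda-A)^{-1}B\|\le C\,(1+\re\lambda)^{-1/p}\,,\qquad\re\lambda\ge0\,.\label{e:res}
\end{gather}
By \eqref{e:res} and Plancherel's theorem, $L$ is bounded from $L^2(0,T;U)$ to $L^2(0,T;Y)$ uniformly in $T\le\infty$, and its norm tends to $0$ with $T$. There is therefore a unique optimal pair, given by
\begin{equation}\label{e:opt}
\hat u=-L^*Q\hat y=-(I+L^*QL)^{-1}L^*Qe^{A\cdot}x\,,\qquad \hat y=e^{A\cdot}x+L\hat u\,.
\end{equation}
We measure the gain by a quantity that requires no choice of an extension of $B^*P$:
\[
\fg_T(Q):=\sup_{\|x\|\le1}\|\hat u\|_{L^\infty(0,T;U)}\in[0,\infty]\,.
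\]
The following lemma, whose arguments are standard, relates it to the usual objects.

\begin{lemma}\label{l:gain}
Let the Assumptions~\ref{a:basic} hold, and let $T=\infty$.
\begin{enumerate}
\item[(a)] Suppose that $x\mapsto\hat u$ is bounded from $Y$ to $L^p(0,t;U)$ for each finite $t$. Then $\Phi(t)x:=\hat y(t)$ is an exponentially stable $C_0$-semigroup, whose generator we denote by $A_P$. The optimal cost operator is $P=\int_0^\infty e^{A^*t}Q\Phi(t)\,dt$. It belongs to $\cL(\cD(A_P),\cD(A^*))$, and $\hat u(t)=-B^*P\Phi(t)x$ for $x\in\cD(A_P)$. For all $x\in Y$,
\begin{equation}\label{e:Ktau}
\frac1\tau\int_t^{t+\tau}\hat u(s)\,ds=-K_\tau\Phi(t)x\,,\qquad
K_\tau:=B^*P\,\frac1\tau\int_0^\tau\Phi(s)\,ds\in\cL(Y,U)\,.
\end{equation}
\item[(b)] One has $\fg_\infty(Q)<\infty$ if and only if there is $K\in\cL(Y,U)$ such that $\hat u=-K\hat y$ a.e., for every $x\in Y$. In that case (a) applies and $K$ extends $B^*P|_{\cD(A_P)}$.
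\end{enumerate}
\end{lemma}

We say that \emph{the gain is bounded} when $\fg_\infty(Q)<\infty$, and we call $K_\tau$ the \emph{averaged gain}.

\subsection{Bounded and unbounded gains: statement of the main results}\label{ss:statements}

\begin{theorem}[Infinite horizon]\label{t:infinite}
Under the Assumptions~\ref{a:basic}, the following are equivalent.
\begin{enumerate}
\item[(i)] The gain is bounded for every $R\in\cL(Y)$.
\item[(ii)] The gain is bounded for every compact $R\in\cL(Y)$.
\item[(iii)] There is $C$ such that, for all $H\in\cL(Y,\cD(A^*))$ and $x\in Y$,
\[
\Big\|\int_0^\infty B^*e^{A^*t}He^{At}x\,dt\Big\|\le C\,\|H\|_{\cL(Y)}\|x\|\,.
\]
\end{enumerate}
These conditions imply the singular estimate \eqref{e:SE} with $\gamma=1$. In general they do not imply it with any $\gamma<1$.
\end{theorem}

\begin{theorem}[Short horizons]\label{t:finite}
Let the Assumptions~\ref{a:basic} hold, and let $\gamma\in[0,1)$. The singular estimate \eqref{e:SE} holds if and only if
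\begin{equation}\label{e:rate}
\sup_{0<T\le1}T^{\gamma-1}\,\fg_T(R^*R)<\infty
\end{equation}
for every $R\in\cL(Y)$. It is enough to require \eqref{e:rate} for compact $R$.
\end{theorem}

No uniformity with respect to $R$ is assumed in (i), (ii) or \eqref{e:rate}. These theorems do not decide the matter for one prescribed observation. We do so for the model that motivated \cite{ABL05}.

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outward normal $\nu$, let $\rho>0$, and consider
\begin{equation}\label{e:plate}
\begin{cases}
w_{tt}-\rho\Delta w_{tt}+\Delta^2w+\Delta\theta=0&\text{in }(0,\infty)\times\Omega\,,\\
\theta_t-\Delta\theta-\Delta w_t=0&\text{in }(0,\infty)\times\Omega\,,\\
w=\partial_\nu w=0\,,\quad\theta=u&\text{on }(0,\infty)\times\Gamma\,.
\end{cases}
\end{equation}
Here $U=L^2(\Gamma)$, and the state $y=(w,v,\theta)$, $v=w_t$, lies in $Y=H^2_0(\Omega)\times H^1_0(\Omega)\times L^2(\Omega)$. In terms of $L^2(\Omega)$ norms,
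\[
\|y\|_Y^2=\|\Delta w\|^2+\|v\|_\rho^2+\|\theta\|^2\,,\qquad\|v\|_\rho^2:=\|v\|^2+\rho\|\nabla v\|^2\,.
\]
The horizon is infinite. We check in Section~\ref{s:plate} that Lemma~\ref{l:gain}(a) applies for every $R\in\cL(Y)$. Given $q_1,q_2\ge0$, not both zero, set
\begin{equation}\label{e:beta}
q=\frac{q_1+q_2}2\,,\qquad\beta=\frac{2\sqrt\rho}{\pi}\,q^2\,.
\end{equation}

\begin{theorem}[The gain is unbounded]\label{t:plate}
For the system \eqref{e:plate}:
\begin{enumerate}
\item[(a)] $e^{At}Bg\notin Y$ for every $t\ge0$ and every $g\in U\setminus\{0\}$.
\end{enumerate}
If moreover $R\in\cL(Y)$ satisfies $\|Ry\|^2\ge q_1\|\Delta w\|^2+q_2\|v\|_\rho^2$ on $Y$, then:
\begin{enumerate}
\item[(b)] $\|K_\tau\|^2\le C\log(1/\tau)$ for $0<\tau\le1/2$, and
\[
\liminf_{\tau\to0^+}\frac{\|K_\tau^*g\|^2}{\log(1/\tau)}\ge\beta\,\|g\|^2\qquad\forall g\in U\,.
\]
In particular, for each $g\neq0$ the functional $x\mapsto(B^*Px,g)$ on $\cD(A_P)$ is unbounded in the norm of $Y$, and $B^*P$ is not closable.
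\item[(c)] For a residual set of initial states in $Y$, the optimal control is essentially unbounded on every nonempty open time interval.
\end{enumerate}
\end{theorem}

In view of (c), one wants to know what is lost when the amplitude of the control is limited. For $\lambda>0$ define the worst-case loss
\[
\cE(\lambda):=\sup_{\|x\|\le1}\Big(\inf\big\{J(u)\colon u\in L^2(0,\infty;U),\ \|u(t)\|_U\le\lambda\text{ a.e.}\big\}-J(\hat u)\Big).
\]

\begin{theorem}[Exact asymptotics]\label{t:sharp}
For the system \eqref{e:plate}, let $\|Ry\|^2=q_1\|\Delta w\|^2+q_2\|v\|_\rho^2+q_3\|\theta\|^2$, with $q_i\ge0$ and $q_1+q_2>0$. Then, with $\beta$ as in \eqref{e:beta},
\[
\lim_{\tau\to0^+}\frac{\|K_\tau\|^2}{\log(1/\tau)}=\beta\,,\qquad\qquad
\lim_{\lambda\to\infty}\frac{\log\cE(\lambda)}{\lambda^2}=-\frac1\beta\,.
\]
\end{theorem}

\begin{remarks}
i) The choice $R=I$ gives $q=1$. Thus the conclusion $B^*P\in\cL(\cD((-A)^\epsilon),U)$ of \cite[Theorem~1.5]{ABL13}, on which \cite{AB} relies, is false with $\epsilon=0$ for the principal example of that theory.

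ii) The acoustic-structure and fluid-elasticity models of \cite[Section~3]{AB} are not treated here.
\end{remarks}

\section{From bounded gains to singular estimates}\label{s:abstract}

The gain depends nonlinearly on $Q$. We first use Baire's theorem to extract from its boundedness an inequality that is linear in the weight, up to a controlled error. We then choose as weight a regularization of $e^{A^*t}$, which turns that inequality into an estimate for $e^{At}B$. We begin with the preliminary lemma.

\begin{proof}[Proof of Lemma~\ref{l:gain}]
(a) The state $\hat y$ is continuous and depends continuously on $x$. The tail of an optimal pair is optimal, so uniqueness gives the semigroup law and $\hat u(t+\cdot\,;x)=\hat u(\cdot\,;\Phi(t)x)$. Since $\hat y\in L^2(0,\infty;Y)$, Datko's theorem gives exponential stability. By \eqref{e:opt}, $J(\hat u)=(Q\hat y,e^{A\cdot}x)_{L^2}=(Px,x)$. If $x\in\cD(A_P)$, then $Q\hat y\in H^1(0,\infty;Y)$, and integration by parts gives $A^*Px=-Qx-PA_Px$ and $L^*Q\hat y=B^*P\Phi(\cdot)x$. Formula \eqref{e:Ktau} follows for such $x$, and extends to $Y$ by density.

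(b) If $\fg_\infty(Q)<\infty$, then (a) applies and $\|B^*Px\|=\|\hat u(0)\|\le\fg_\infty(Q)\|x\|$ on $\cD(A_P)$. The continuous extension is the required $K$. Conversely, let $\hat u=-K\hat y$ with $K$ bounded. For small $\ell$, the operator $LK$ is a strict contraction both in $L^2(0,\ell;Y)$ and in $C([0,\ell];Y)$. Hence the solution $\hat y$ of $y=e^{A\cdot}x-LKy$ is continuous, with $\|\hat y(t)\|\le C\|x\|$ on $[0,\ell]$, and by iteration on every bounded interval. Then (a) applies, $\Phi$ is bounded, and $\fg_\infty(Q)<\infty$.
\end{proof}

We treat the two theorems together. Let $\gamma\in[0,1]$, and set
\[
\cT=\{\infty\}\ \text{ if }\gamma=1\,,\qquad\cT=(0,1]\ \text{ if }\gamma<1\,,\qquad\kappa_T=(T\wedge1)^{1-\gamma}\,.
\]
For $r\ge1$ let $E_r=r(r-A)^{-1}$. Then $\|E_r\|\le M$, $E_rB\in\cL(U,Y)$, and by \eqref{e:res}
\begin{equation}\label{e:mu}
\mu(r):=\sup_{0<t\le1}t^\gamma\|e^{At}E_rB\|\le C\,r^{1-1/p}\,.
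\end{equation}

\begin{proposition}\label{p:linear}
Suppose that $\sup_{T\in\cT}\fg_T(Q)/\kappa_T<\infty$ for every compact $Q\ge0$. Then for each $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{e:linear}
\begin{split}
&\Big|\int_0^T\big(HE_re^{As}x,\,e^{As}E_rBg\big)\,ds\Big|\\
&\qquad\le\kappa_T\,\|H\|\,\|g\|\,\Big[C_\eta\|x\|+\mu(r)\big(\eta\|x\|+C_\eta\|A^{-1}x\|\big)\Big]
\end{split}
\end{equation}
for all $T\in\cT$, $r\ge1$, $H\in\cL(Y)$, $x\in Y$ and $g\in U$.
\end{proposition}

\begin{proof}
{\bf 1.} If non-negative operators $Q_j$ converge strongly to $Q$, then by \eqref{e:opt} the optimal controls converge in $L^2$. Hence
\begin{equation}\label{e:lsc}
\fg_T(Q)\le\liminf_j\,\fg_T(Q_j)\,.
\end{equation}
The cone of compact non-negative operators is a complete metric space. It is the union, over $n\in\mathbb N$, of the closed sets on which $\fg_T\le n\kappa_T$ for all $T\in\cT$. By Baire's theorem one of these sets has nonempty relative interior. By density, that interior contains a finite sum $Q_0=\sum_j(\cdot,e_j)e_j$ with $e_j\in\cD(A^*)$. Note that
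\begin{equation}\label{e:Q0}
Q_0\in\cL(Y,\cD(A^*))\,,\qquad\|Q_0y\|\le C\|A^{-1}y\|\,.
\end{equation}
Thus there are $n$ and $\varepsilon_0\in(0,1]$ such that
\[
Q:=Q_0+\varepsilon E_r^*HE_r\quad\text{satisfies}\quad\fg_T(Q)\le n\kappa_T\quad\forall T\in\cT\,,
\]
whenever $0<\varepsilon\le\varepsilon_0$, $r\ge1$, and $H$ has finite rank with $0\le H\le I$. Below, $C$ does not depend on $\varepsilon,r,H,T,x$.

\smallskip\noindent
{\bf 2.} Let $(\hat u,\hat y)$ be optimal for this $Q$. By \eqref{e:opt} and \eqref{e:Q0},
\[
\|\hat u\|_{L^2}\le C\big(\|A^{-1}x\|+\varepsilon\|x\|\big)\,,\qquad\text{while}\quad\|\hat u\|_{L^\infty}\le n\|x\|\,.
\]
We use $\|\hat u\|_{L^{2p}}\le\|\hat u\|_{L^2}^{1/p}\|\hat u\|_{L^\infty}^{1-1/p}$. Together with \eqref{e:L} it gives $\sup_s\|\hat y(s)\|\le C\|x\|$, and also
\begin{equation}\label{e:small}
\|L\hat u(s)\|\le C\,(s\wedge1)^{1/(2p)}\,\varepsilon^{1/p}\big(\|x\|+\varepsilon^{-1}\|A^{-1}x\|\big)\,.
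\end{equation}

\smallskip\noindent
{\bf 3.} Since $Q\in\cL(Y,\cD(A^*))$, the control $\hat u(t)=-\int_t^TB^*e^{A^*(s-t)}Q\hat y(s)\,ds$ is continuous. For $\|g\|=1$ we evaluate it at $t=0$:
\[
\varepsilon\int_0^T\big(HE_r\hat y(s),e^{As}E_rBg\big)\,ds
=-(\hat u(0),g)-\int_0^T\big(B^*e^{A^*s}Q_0\hat y(s),g\big)\,ds\,.
\]
The right hand side has modulus at most $C\kappa_T\|x\|$. On the left we write $\hat y=e^{A\cdot}x+L\hat u$, and estimate the contribution of $L\hat u$ by \eqref{e:small} and
\[
\int_0^T(s\wedge1)^{1/(2p)}\|e^{As}E_rB\|\,ds\le C\kappa_T\,\mu(r)\,.
\]
When $\gamma=1$, the last bound uses the weight near $s=0$ and exponential stability for $s\ge1$. It follows that the left hand side of \eqref{e:linear} is at most
\[
C\kappa_T\Big[\varepsilon^{-1}\|x\|+\mu(r)\,\varepsilon^{1/p}\big(\|x\|+\varepsilon^{-1}\|A^{-1}x\|\big)\Big].
\]
By strong approximation this holds for all $H$ with $0\le H\le I$. Every operator of norm at most $1$ is a combination of four of these with unimodular coefficients. Choosing $\varepsilon$ with $4C\varepsilon^{1/p}\le\eta$, we obtain \eqref{e:linear}.
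\end{proof}

\begin{proposition}\label{p:SE}
If \eqref{e:linear} holds for every $\eta>0$, then $\mu$ is bounded and the singular estimate \eqref{e:SE} of order $\gamma$ holds.
\end{proposition}

\begin{proof}
{\bf 1.} Let $\|g\|=1$ and $0<t\le1/2$. Take $T=t$ if $\gamma<1$ and $T=\infty$ if $\gamma=1$, so that $\kappa_T=t^{1-\gamma}$ in both cases. In \eqref{e:linear} choose
\[
H=E_r^*e^{A^*t}\,,\qquad x=e^{At}E_rBg\,.
\]
The integrand becomes $\|e^{A(s+t)}E_r^2Bg\|^2$, which is at least $M^{-2}\|e^{2At}E_r^2Bg\|^2$ for $s\le t$. Moreover $\|H\|\le M^2$, $\|x\|\le\mu(r)t^{-\gamma}$ and $\|A^{-1}x\|\le M^2\|A^{-1}B\|$. Therefore
\[
t^{2\gamma}\|e^{2At}E_r^2Bg\|^2\le C\big(C_\eta\,\mu(r)+\eta\,\mu(r)^2\big)\,,
\]
with $C$ independent of $\eta$. Fixing $\eta$ small enough, we find a constant $C_0$ such that
\begin{equation}\label{e:mutilde}
\tilde\mu(r):=\sup_{0<t\le1}t^\gamma\|e^{At}E_r^2B\|\le C_0+\frac1{2p}\,\mu(r)\,,\qquad r\ge1\,.
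\end{equation}

\smallskip\noindent
{\bf 2.} We pass from $E_r^2$ back to $E_r$. By \eqref{e:res}, $(r-A)^{-1}B=\int_r^\infty(s-A)^{-2}B\,ds$. Hence $\mu\le\cH\tilde\mu$, where $\cH f(r):=r\int_r^\infty f(s)s^{-2}ds$. The operator $\cH$ preserves order, fixes the constants, and multiplies $r^{1-1/p}$ by $p$. From \eqref{e:mutilde} we get $\mu\le C_0+\frac1{2p}\cH\mu$. Iterating $j$ times and using \eqref{e:mu},
\[
\mu(r)\le2C_0+2^{-j}\,C\,r^{1-1/p}\,.
\]
Thus $\mu\le2C_0$. For $z\in\cD(A^*)$ and $0<t\le 1$ this gives $\|B^*e^{A^*t}E_r^*z\|\le2C_0t^{-\gamma}\|z\|$. Since $E_r^*z\to z$ in $\cD(A^*)$, \eqref{e:SE} follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:infinite}]
Here $\gamma=1$. Clearly (i) implies (ii).

\smallskip\noindent
{\bf 1.} Assume (ii). By the two propositions, $\mu$ is bounded and the left hand side of \eqref{e:linear} is at most $C\|H\|\|g\|\|x\|$, uniformly in $r$. If $H\in\cL(Y,\cD(A^*))$, then $E_r^*HE_r\to H$ strongly as operators from $Y$ to $\cD(A^*)$. Letting $r\to\infty$ gives (iii).

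\smallskip\noindent
{\bf 2.} Assume (iii). Applied to $E_r^*HE_r$ it gives \eqref{e:linear}, hence \eqref{e:SE} with $\gamma=1$. Fix $Q\ge0$, and let $(\hat u,\hat y)$ be optimal for $Q_r=E_r^*QE_r$. As $Q_r\in\cL(Y,\cD(A^*))$, the control is bounded, and
\[
-\hat u(t)=\int_0^\infty B^*e^{A^*s}Q_r\big(e^{As}\hat y(t)+L[\hat u(t+\cdot)](s)\big)\,ds\,.
\]
We apply (iii) to the first summand, and \eqref{e:SE} with \eqref{e:L} to the second. With constants independent of $r$,
\[
\|\hat u\|_{L^\infty}\le C\big(\|x\|+\|\hat u\|_{L^{2p}}\big)\le C\|x\|+C\|x\|^{1/p}\|\hat u\|_{L^\infty}^{1-1/p}\,.
\]
Hence $\sup_r\fg_\infty(Q_r)<\infty$, and (i) follows from \eqref{e:lsc}.

\smallskip\noindent
{\bf 3.} It remains to show that the exponent is optimal. Let $Y$ be the space $\ell^2$ over the pairs $(k,j)$ with $k\ge1$ and $1\le j\le N_k:=\lceil4^kk^{-4}\rceil$. Let $A$ be diagonal with entries $2^k(-1+2\pi ij)$, let $U=\mathbb C$, and let all entries of $B$ equal $1$. Then $A^{-1}B\in Y$. Parseval's identity on intervals of length $2^{-k}$ gives
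\[
\|B^*e^{A^*\cdot}z\|_{L^2(0,\infty)}\le C\sum_k2^{-k/2}\Big(\sum_j|z_{kj}|^2\Big)^{1/2}\le C\|z\|\,,
\]
so the Assumptions~\ref{a:basic} hold. Since $\int_0^\infty\|e^{At}B\|\,dt\le\sum_k2^{-k}N_k^{1/2}<\infty$, so does (iii). At $t=2^{-k}$, however, $\|e^{At}B\|\ge e^{-1}2^kk^{-2}$, which excludes every $\gamma<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
If \eqref{e:rate} holds for compact $R$, then \eqref{e:SE} follows from Propositions~\ref{p:linear} and~\ref{p:SE}. The other direction is the classical bootstrap (cf.~\cite{LT04}). Under \eqref{e:SE}, Young's inequality shows that $L$ and $L^*$ map $L^a(0,T)$ to $L^b(0,T)$ when $0\le1/a-1/b<1-\gamma$, uniformly in $T\le1$. Starting from $\|\hat u\|_{L^2}\le C\|x\|$, finitely many applications of \eqref{e:opt} give $\|\hat y\|_{L^\infty}\le C\|x\|$. Then $\|\hat u\|_{L^\infty}=\|L^*Q\hat y\|_{L^\infty}\le CT^{1-\gamma}\|x\|$.
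\end{proof}

\section{The clamped thermoelastic plate: an unbounded gain}\label{s:plate}

Up to harmless terms, the boundary heat flux of the adjoint state is a time integral of order $1/2$ of the bending moment $\Delta w|_\Gamma$. Waves hitting the boundary at a right angle can give this moment an arbitrary $L^2$ profile in time, and such an integral just fails to map $L^2$ into $L^\infty$. We make both facts quantitative, and then show that $P$ does not remove these waves.

The change of variable $\theta\pm w_t$ and the comparison with a damped Kirchhoff equation follow the approach of \cite{LT00,BL04}. The multiplier in Lemma~\ref{l:trace} is classical \cite{LL}; what we need from it is the exact constant. The time profile in Proposition~\ref{p:S} is the analogue of Moser's extremal sequence \cite{Mos}, and the splitting in the last proof is Hedberg's \cite{Hed}.

\subsection{Functional setup and boundary traces}

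Let $A_D=-\Delta$ with Dirichlet conditions, and let $\cM=I+\rho A_D$, an isomorphism from $H^1_0$ onto $H^{-1}$. The operator $\cN=\cM^{-1}A_D=\rho^{-1}(I-\cM^{-1})$ is bounded on $L^2$ and on $H^1_0$. The system \eqref{e:plate} corresponds to
\[
A(w,v,\theta)=\big(v,\,-\cM^{-1}(\Delta^2w+\Delta\theta),\,\Delta\theta+\Delta v\big)\,,\qquad B^*(w,v,\theta)=-\partial_\nu\theta\,,
\]
with $\cD(A)=\cD(A^*)=(H^3\cap H^2_0)\times H^2_0\times(H^2\cap H^1_0)$. The adjoint $A^*$ is conjugate to $A$ by the map $v\mapsto-v$, and $\re(Ay,y)=-\|\nabla\theta\|^2$. It is known that $A$ generates an exponentially stable semigroup of contractions; see \cite{AL97,LT00} and \cite[\S\,3.1]{AB}.

Let $X=H^2_0\times H^1_0$, with the norm inherited from $Y$, and let $\Pi(w,v,\theta)=(w,v)$. The uncoupled Kirchhoff plate is described by the skew-adjoint operator $A_0(w,v)=(v,-\cM^{-1}\Delta^2w)$ on $X$, with domain $(H^3\cap H^2_0)\times H^2_0$. On this domain set $\cC(w,v)=\Delta w|_\Gamma$.

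Define $D\in\cL(U,L^2(\Omega))$ by $(1-\rho\Delta)Dg=0$ and $Dg|_\Gamma=g$. For $(w,v)\in\cD(A_0)$ and $m=\Delta w|_\Gamma$ we have $\Delta w-Dm\in H^1_0$, and $-\Delta^2w=A_D(\Delta w-Dm)-\rho^{-1}Dm$. Applying $\cM^{-1}$ gives
\begin{equation}\label{e:identity}
-\cM^{-1}\Delta^2w=\cN\Delta w-\rho^{-1}Dm\,.
\end{equation}

Let $d$ be the distance to $\Gamma$. For $g\in C^\infty(\Gamma)$, we denote by $\tilde g\in C^\infty(\overline\Omega)$ an extension supported in a collar of $\Gamma$ on which $d$ is smooth. Finally, set
\[
F(t)=-\partial_\nu e^{-A_Dt}\in\cL(L^2(\Omega),U)\,,\qquad k(t)=F(t)D\in\cL(U)\,.
\]
These operators are compact and norm continuous for $t>0$. The trace inequality $\|\partial_\nu\varphi\|_U^2\le C\|\varphi\|_{H^1}\|\varphi\|_{H^2}$ gives $\|F(t)\|\le Ct^{-3/4}$.

\begin{lemma}\label{l:k}
For $t$ in a bounded interval $(0,T]$ and $g\in C^\infty(\Gamma)$,
\[
\|k(t)g-(\pi t)^{-1/2}g\|_{L^\infty(\Gamma)}\le C_g\,,\quad
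\|k(t)\|\le(\pi t)^{-1/2}+C\,,\quad\|k'(t)\|\le Ct^{-3/2}.
\]
\end{lemma}

\begin{proof}
The function $V=Dg-\tilde g\,\erfc\big(d/(2\sqrt t)\big)$ vanishes on $\Gamma$ and tends to $Dg$ in $L^2$ as $t\to0$. It satisfies $\|(\partial_t-\Delta)V\|_{L^\infty}\le C_gt^{-1/2}$ and $-\partial_\nu V=(\pi t)^{-1/2}g+O(1)$. The standard gradient estimate for the heat semigroup \cite[Chapter~3]{Lun} gives $\|F(t)\varphi\|_{L^\infty(\Gamma)}\le Ct^{-1/2}\|\varphi\|_{L^\infty}$. By Duhamel's formula, the normal derivative of $V-e^{-A_Dt}Dg$ is then at most $C_g\int_0^t(t-s)^{-1/2}s^{-1/2}ds$. This proves the first bound.

Green's formula gives $D^*=-\partial_\nu(\rho^{-1}+A_D)^{-1}$, so that
\[
k(t)=D^*(\rho^{-1}+A_D)e^{-A_Dt}D
\]
is self-adjoint. By the maximum principle $k(t)$ preserves positivity, so its norm on $L^\infty(\Gamma)$ is $\|k(t)1\|_{L^\infty}\le(\pi t)^{-1/2}+C$. Duality and interpolation give the same bound on $L^2(\Gamma)$. Lastly, the spectral theorem yields $0\le-tk'(t)\le k(t/2)$ in the sense of quadratic forms.
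\end{proof}

\begin{lemma}\label{l:trace}
For each $\ell>0$, the map $\xi\mapsto\cC e^{A_0\cdot}\xi$ extends to an operator $\Psi_\ell\in\cL(X,L^2(0,\ell;U))$, and $\limsup_{\ell\to0}\|\Psi_\ell\|^2\le2\sqrt\rho$.
\end{lemma}

\begin{proof}
Let $\xi\in\cD(A_0^2)$ and $(w,v)=e^{A_0t}\xi$, so that $w\in H^4$ and $v\in H^3$. Let $\mathbf n$ be a smooth real vector field with $\mathbf n=\nu$ on $\Gamma$ and $|\mathbf n|\le1$. On $\Gamma$, the function $\mathbf n\cdot\nabla w$ vanishes and has normal derivative $\Delta w$. Integration by parts gives
\[
\re(\Delta^2w,\mathbf n\cdot\nabla w)=-\tfrac12\|\Delta w\|_{L^2(\Gamma)}^2+O(\|\xi\|^2)\,,\qquad
\re(v,\mathbf n\cdot\nabla v)_\rho=O(\|\xi\|^2)\,.
\]
Multiplying $\cM v'+\Delta^2w=0$ by $\mathbf n\cdot\nabla w$, we find
\[
\|\Psi_\ell\xi\|^2=2\Big[\re(v,\mathbf n\cdot\nabla w)_\rho\Big]_0^\ell+O(\ell\|\xi\|^2)\,.
\]
Write $\re(v,\mathbf n\cdot\nabla w)_\rho=I_1+I_2$, where $I_1=\rho\re(\nabla v,(\nabla^2w)\mathbf n)$ and $\nabla^2w$ is the Hessian. Since $\|\nabla^2w\|=\|\Delta w\|$ on $H^2_0$, we have $|I_1|\le\frac12\sqrt\rho\,\|\xi\|^2$. Only first derivatives of $w$ occur in $I_2$, so $I_2$ is the quadratic form of a compact operator $\mathcal K$ on $X$. Hence $|[I_2]_0^\ell|\le\|e^{-A_0\ell}\mathcal Ke^{A_0\ell}-\mathcal K\|\,\|\xi\|^2$, and this operator norm tends to $0$ with $\ell$.
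\end{proof}

By Duhamel's formula, classical solutions of $\xi'=A_0\xi+f$ therefore satisfy
\begin{equation}\label{e:duhamel}
\|\cC\xi-\Psi_\ell\,\xi(0)\|_{L^2(0,\ell;U)}\le C_T\|f\|_{L^1(0,\ell;X)}\,,\qquad0<\ell\le T\,.
\end{equation}
We will also use the following fact, obtained by summing over dyadic intervals:
\begin{equation}\label{e:dyadic}
\|e\|_{L^2(0,\ell;U)}\le b\sqrt\ell\quad\forall\ell\le1\qquad\Longrightarrow\qquad\int_0^1s^{-1/2}\|e(s)\|\,ds\le Cb\,.
\end{equation}

\begin{lemma}\label{l:flux}
Let $0<T<\infty$, $z_T\in Y$, $f\in L^2(0,T;Y)$ and $b=\|z_T\|+\|f\|_{L^2}$. Let $z$ be the mild solution of $-z'=A^*z+f$, $z(T)=z_T$. Then $B^*z\in L^1(0,T;U)$ is defined by continuous extension from classical solutions, and
\begin{equation}\label{e:flux}
B^*z(t)=F(T-t)\phi_T+\int_t^TF(s-t)\psi(s)\,ds-\frac1\rho\int_t^Tk(s-t)m(s)\,ds\,.
\end{equation}
Here $\phi_T$, $\psi$, $m$ depend linearly on the data, $\|\phi_T\|\le C_Tb$, $\|\psi(s)\|\le C_T(b+\|f(s)\|)$, and
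\begin{equation}\label{e:m}
\|m-\Psi_\ell\,\Pi z(0)\|_{L^2(0,\ell;U)}\le C_T\,b\,\sqrt\ell\,,\qquad0<\ell\le T\,.
\end{equation}
In particular $\|m\|_{L^2(0,T;U)}\le C_Tb$.
\end{lemma}

\begin{proof}
It suffices to consider a classical solution $z=(w,v,\theta)$. The energy identity gives $\sup_t\|z(t)\|+\|\theta\|_{L^2(0,T;H^1_0)}\le C_Tb$. The mechanical part $\xi=\Pi z$ solves $\xi'=A_0\xi+(0,\cN\theta)-\Pi f$, and the forcing term has norm at most $C_Tb$ in $L^2(0,T;X)$. With $m=\cC\xi$, \eqref{e:m} follows from \eqref{e:duhamel}. Next, $\phi=\theta-v$ solves $-\phi'=-A_D\phi+f_3+v'$. By \eqref{e:identity}, this reads
\begin{equation}\label{e:phi}
-\phi'=-A_D\phi+\psi-\rho^{-1}Dm\,,\qquad\psi:=\cN(\Delta w+\theta)+f_3-f_2\,.
\end{equation}
Since $\partial_\nu v=0$, we have $B^*z=-\partial_\nu\phi$. Duhamel's formula gives \eqref{e:flux}, with $\phi_T=\phi(T)$.
\end{proof}

{\em Verification of the Assumptions~\ref{a:basic}.}
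Taking $f=0$ in \eqref{e:flux}, we get
\begin{equation}\label{e:decomp}
\|B^*e^{A^*t}z\|\le Ct^{-3/4}\|z\|+\|G(t)z\|\,,\qquad G\in\cL(Y,L^2(0,1;U))\,,
\end{equation}
for $t\in(0,1)$. Hence $B$ is $L^p$-admissible with $p=5$.

\smallskip
{\em The optimal state semigroup.}
We repeat the bootstrap of \cite{ABL13}, to make clear that it needs no condition on $R\in\cL(Y)$. By \eqref{e:decomp}, exponential stability and duality,
\[
\|\hat y(t)\|\le C\|x\|+C\int_{(t-1)_+}^t(t-s)^{-3/4}\|\hat u(s)\|\,ds\qquad\text{a.e.}
\]
Young's inequality gives $\|\hat y\|_{L^3(t_0,t_0+2;Y)}\le C\|x\|$ for all $t_0\ge0$. By \eqref{e:opt} and density, $\hat u=-B^*z$ with $z(t)=\int_t^\infty e^{A^*(s-t)}Q\hat y(s)\,ds$. We apply \eqref{e:flux} to $z(t_0+\cdot)$ with $T=2$; here $b\le C\|x\|$. Young's inequality now gives
\begin{equation}\label{e:L6}
\|\hat u\|_{L^6(t_0,t_0+1;U)}\le C\|x\|\,.
\end{equation}
Thus Lemma~\ref{l:gain}(a) applies, and $z(t)=P\Phi(t)x$.

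\subsection{The singular part of the gain}

For $0<\tau\le1/2$ set
\[
\Lambda_\tau=\log\frac1\tau\,,\qquad S_\tau\xi=\int_\tau^1k(s)\,(\Psi_1\xi)(s)\,ds\,,\quad\xi\in X\,.
\]

\begin{proposition}\label{p:singular}
In Lemma~\ref{l:flux}, let $T\ge1$ and $f\in L^\infty(0,T;Y)$. Then, uniformly in $\tau$,
\begin{equation}\label{e:mean}
\Big\|\frac1\tau\int_0^\tau B^*z(t)\,dt+\frac1\rho\,S_\tau\Pi z(0)\Big\|\le C_T\big(\|z_T\|+\|f\|_{L^\infty}\big)\,.
\end{equation}
In particular, for every $R\in\cL(Y)$,
\begin{equation}\label{e:KS}
\sup_{0<\tau\le1/2}\big\|K_\tau+\rho^{-1}S_\tau\Pi P\big\|<\infty\,.
\end{equation}
\end{proposition}

\begin{proof}
For $t\le1/2$, the first two terms of \eqref{e:flux} are bounded by the right hand side of \eqref{e:mean}. The mean over $(0,\tau)$ of the last integral in \eqref{e:flux} is $\int_0^Tk_\tau(s)m(s)\,ds$, where $k_\tau(s)=\frac1\tau\int_0^{\tau\wedge s}k(s-t)\,dt$. By Lemma~\ref{l:k},
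\[
\|k_\tau(s)\|\le C\tau^{-1/2}\quad(s\le2\tau)\,,\qquad\|k_\tau(s)-k(s)\|\le C\tau s^{-3/2}\quad(s>2\tau)\,.
\]
Hence $\|k_\tau-k\mathbf 1_{(\tau,1)}\|$ is bounded in $L^2(0,T)$ uniformly in $\tau$, and we may replace $k_\tau$ by $k\mathbf 1_{(\tau,1)}$. By \eqref{e:m} and \eqref{e:dyadic}, we may then replace $m$ by $\Psi_1\Pi z(0)$. This proves \eqref{e:mean}. For \eqref{e:KS}, take $z=P\Phi(\cdot)x$ and $f=Q\Phi(\cdot)x$.
\end{proof}

\begin{proposition}\label{p:S}
As $\tau\to0^+$, the operators $\Lambda_\tau^{-1/2}S_\tau$ tend to $0$ strongly, whereas
\[
\limsup\frac{\|S_\tau\|^2}{\Lambda_\tau}\le\frac{2\sqrt\rho}\pi\,,\qquad
\lim\frac{\|S_\tau^*g\|^2}{\Lambda_\tau}=\frac{2\sqrt\rho}\pi\,\|g\|^2\quad\forall g\in U\,.
\]
\end{proposition}

\begin{proof}
{\bf 1.} Lemma~\ref{l:k} gives
\begin{equation}\label{e:k2}
\int_\tau^1\|k(s)\|^2ds\le\frac{\Lambda_\tau}\pi+C\,.
\end{equation}
Thus $\|S_\tau\xi\|\le(\Lambda_\tau/\pi+C)^{1/2}\|\Psi_\ell\xi\|+C_\ell\|\xi\|$ for $\tau<\ell<1$. Let first $\tau\to0$ and then $\ell\to0$. Since $\|\Psi_\ell\xi\|\to0$ for fixed $\xi$, we get the strong convergence, and Lemma~\ref{l:trace} gives the bound on the norms. It remains to estimate $\|S_\tau^*g\|$ from below. By density we may assume $0\ne g\in C^\infty(\Gamma)$.

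\smallskip\noindent
{\bf 2.} We construct a wave with prescribed bending moment. For $h\in C_c^\infty(0,1)$, let $\chi$ solve $\chi''=h/(2\rho)$ on $\mathbb R$, with $\chi=0$ on $(-\infty,0]$. Set
\[
W=W_++W_--2\tilde g\,\chi(t)\,,\qquad W_\pm=\tilde g\,\chi(t\pm\sqrt\rho\,d)\,.
\]
On $\Gamma$ we have $W=\partial_\nu W=0$ and $\Delta W=h(t)g$. The initial value of $(W,W_t)$ is
\[
\xi_h=\big(\tilde g\,\chi(\sqrt\rho\,d),\ \tilde g\,\chi'(\sqrt\rho\,d)\big)\,.
\]
The pair $(W,W_t)$ solves $\xi'=A_0\xi+(0,\cM^{-1}\mathcal R)$, where $\mathcal R=W_{tt}+\Delta(\Delta W-\rho W_{tt})$. Because $|\nabla d|=1$,
\[
(\Delta-\rho\,\partial_t^2)W_\pm=\pm\sqrt\rho\,\big(2\nabla\tilde g\cdot\nabla d+\tilde g\Delta d\big)\chi'(t\pm\sqrt\rho\,d)+(\Delta\tilde g)\,\chi(t\pm\sqrt\rho\,d)\,.
\]
For $t\le1$, the $H^1(\Omega)$ norm of this function and the $L^2(\Omega)$ norm of $\partial_t^2W_\pm$ are at most $C_g\|h\|_{L^2}$. Including the last term of $W$, we obtain $\|\mathcal R(t)\|_{H^{-1}}\le C_g(\|h\|_{L^2}+|h(t)|)$. By \eqref{e:duhamel},
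\begin{equation}\label{e:wave}
\|hg-\Psi_\ell\,\xi_h\|_{L^2(0,\ell;U)}\le C_g\|h\|_{L^2}\sqrt\ell\,,\qquad0<\ell\le1\,.
\end{equation}
The map $h\mapsto\xi_h$ is bounded from $L^2(0,1)$ to $X$, so \eqref{e:wave} extends to all $h\in L^2(0,1)$.

\smallskip\noindent
{\bf 3.} Take $h(s)=s^{-1/2}\mathbf 1_{(\tau,1)}(s)$. Then $\|h\|_{L^2}^2=\Lambda_\tau$, while $\chi$ and $\chi'$ are locally bounded uniformly in $\tau$. Writing $\xi_h=(w_0,v_0)$, we have pointwise
\[
\Delta w_0=\tfrac12\tilde g\,h(\sqrt\rho\,d)+O(1)\,,\qquad\sqrt\rho\,\nabla v_0=\tfrac12\tilde g\,h(\sqrt\rho\,d)\nabla d+O(1)\,.
\]
In normal coordinates the Jacobian is $1+O(d)$ and $\tilde g=g+O(d)$. Hence
\[
\|\xi_h\|^2=\frac{\|g\|^2}{2\sqrt\rho}\,\Lambda_\tau+O(1)\,.
\]
On the other hand, \eqref{e:wave}, \eqref{e:dyadic} and Lemma~\ref{l:k} give
\[
(S_\tau\xi_h,g)=\int_\tau^1s^{-1/2}(k(s)g,g)\,ds+O(\Lambda_\tau^{1/2})=\frac{\|g\|^2}{\sqrt\pi}\,\Lambda_\tau+O(\Lambda_\tau^{1/2})\,.
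\]
The inequality $\|S_\tau^*g\|\ge|(S_\tau\xi_h,g)|/\|\xi_h\|$ completes the proof.
\end{proof}

\subsection{High frequencies, and conclusion of the proofs}

By Proposition~\ref{p:S}, the vectors $\Lambda_\tau^{-1/2}S_\tau^*g$ tend to zero weakly, but not in norm if $g\ne0$. We need to know how the dynamics and $P$ act on such sequences.

\begin{lemma}\label{l:high}
Let $y_n\rightharpoonup0$ in $Y$.
\begin{enumerate}
\item[(a)] $\|\Pi e^{At}y_n\|^2-e^{-t/\rho}\|\Pi y_n\|^2\to0$ for every $t\ge0$, and likewise for $A^*$.
\item[(b)] For every $R\in\cL(Y)$, $\Phi(t)y_n-e^{At}y_n\to0$ in $Y$, uniformly on bounded intervals.
\item[(c)] For $R$ as in Theorem~\ref{t:sharp}, the operator $P-\rho q\,\Pi^*\Pi$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
We use twice the following fact. On a bounded interval, convolution with a Bochner integrable kernel with values in the compact operators is compact between the corresponding $L^2$ spaces. This is seen by approximating the kernel in $L^1$ by step functions with finite rank values.

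(a) Write $e^{At}y_n=(w_n,v_n,\theta_n)$, and fix a finite $T$. For each $t$, $w_n(t)\to0$ in $H^1_0$ and $v_n(t)\to0$ in $L^2$, boundedly. Reversing time and the sign of $v$ in \eqref{e:phi}, we see that $\phi_n=\theta_n+v_n$ solves the Dirichlet heat equation, with initial value weakly null in $L^2(\Omega)$ and source weakly null in $L^2(0,T;L^2(\Omega))$. As $e^{-A_Dt}\colon L^2\to H^1_0$ is compact, with norm $O(t^{-1/2})$, it follows that $\phi_n\to0$ in $L^1(0,T;H^1_0)$. Since $\theta_n=\phi_n-v_n$ is bounded in $L^\infty(0,T;L^2)$, it tends to $0$ in $L^2(0,T;L^2)$.

Let $e_n(t)=\|\Delta w_n\|^2+\|v_n\|_\rho^2$. The equations give
\begin{align*}
e_n(t)-e_n(0)&=2\re\int_0^t(\nabla\theta_n,\nabla v_n)\,ds=-\frac2\rho\int_0^t\|v_n\|_\rho^2\,ds+o(1)\,,\\
\int_0^t\big(\|v_n\|_\rho^2-\|\Delta w_n\|^2\big)ds&=\big[\re(v_n,w_n)_\rho\big]_0^t+\re\int_0^t(\theta_n,\Delta w_n)\,ds=o(1)\,,
\end{align*}
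where the errors tend to zero pointwise and boundedly on $[0,T]$. Hence $e_n(t)=e_n(0)-\rho^{-1}\int_0^te_n\,ds+o(1)$, which yields (a) for $A$. The case of $A^*$ follows by conjugation.

(b) Let $\hat u_n$ be the optimal control for $y_n$. On $(t_0,t_0+1)$ it is given by \eqref{e:flux} with $T=2$, and each term there depends compactly on the data, with values in $L^2$. So $\hat u_n\to0$ in $L^2(t_0,t_0+1;U)$, and by \eqref{e:L6} also in $L^5(t_0,t_0+1;U)$. Since $B$ is $L^5$-admissible, $L\hat u_n\to0$ locally uniformly.

(c) By (b) and exponential stability,
\[
(Py_n,y_n)=\int_0^\infty(Q\Phi(t)y_n,e^{At}y_n)\,dt=\int_0^\infty\|Re^{At}y_n\|^2dt+o(1)\,.
\]
By the proof of (a), the thermal term of this integral tends to $0$, and the integrals of $\|\Delta w_n\|^2$ and of $\|v_n\|_\rho^2$ both equal $\frac\rho2\|\Pi y_n\|^2+o(1)$. Thus the quadratic form of the self-adjoint operator $P-\rho q\,\Pi^*\Pi$ tends to $0$ along every weakly null sequence. Such an operator is compact.
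\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:plate}]
Fix $g\ne0$ and any sequence $\tau_n\to0$, and set $y_n=\Lambda_{\tau_n}^{-1/2}\,\Pi^*S_{\tau_n}^*g$. By Proposition~\ref{p:S},
\begin{equation}\label{e:yn}
y_n\rightharpoonup0\,,\qquad\|y_n\|^2=\|\Pi y_n\|^2\to\frac{2\sqrt\rho}\pi\,\|g\|^2\,.
\end{equation}

(a) Suppose that $e^{At_0}Bg\in Y$. Let $T=t_0+1$ and $z(t)=e^{A^*(T-t)}z_T$, with $z_T\in\cD(A^*)$. Then $|(B^*z(t),g)|\le C\|z_T\|$ for $t\le1$, and \eqref{e:mean} gives $|(S_\tau\Pi e^{A^*T}z_T,g)|\le C\|z_T\|$. Hence $e^{AT}y_n\to0$. This contradicts \eqref{e:yn} and Lemma~\ref{l:high}(a).

(b) The upper bound follows from \eqref{e:KS} and \eqref{e:k2}. Let $P_1$ be the optimal cost operator for the weights $(q_1,q_2,0)$. The optimal cost is monotone in the weight, so $P\ge P_1$. By Lemma~\ref{l:high}(c),
\begin{equation}\label{e:Pyn}
\|\Pi Py_n\|\,\|y_n\|\ge(Py_n,y_n)\ge(P_1y_n,y_n)=\rho q\,\|y_n\|^2+o(1)\,.
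\end{equation}
By \eqref{e:KS}, $\Lambda_{\tau_n}^{-1/2}K_{\tau_n}^*g=-\rho^{-1}Py_n+o(1)$. The lower bound now follows from \eqref{e:yn} and \eqref{e:Pyn}. If $x\mapsto(B^*Px,g)$ were bounded, then $K_\tau^*g$ would be bounded in $\tau$, by \eqref{e:Ktau}. The adjoint of $B^*P$ therefore has domain $\{0\}$, and $B^*P$ is not closable.

(c) Fix $t\ge0$. By Lemma~\ref{l:high}(b), $\Phi(t)-e^{At}$ is compact. Hence
\[
\Lambda_{\tau_n}^{-1/2}\,\Phi(t)^*K_{\tau_n}^*g=-\rho^{-1}e^{A^*t}Py_n+o(1)\,.
\]
By \eqref{e:Pyn} and Lemma~\ref{l:high}(a), the right hand side does not tend to $0$. So $\sup_n\|K_{\tau_n}\Phi(t)\|=\infty$. By the Banach--Steinhaus theorem, $\sup_n\|K_{\tau_n}\Phi(t)x\|=\infty$ for a residual set of $x$. We intersect these sets over rational $t$ and use \eqref{e:Ktau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
{\bf 1.} By Lemma~\ref{l:high}(c), $\rho^{-1}\Pi P=q\,\Pi+\mathcal K$ with $\mathcal K$ compact. The strong convergence in Proposition~\ref{p:S} gives $\|S_\tau\mathcal K\|=o(\Lambda_\tau^{1/2})$. By \eqref{e:KS}, $\limsup\|K_\tau\|^2/\Lambda_\tau\le\beta$. Together with Theorem~\ref{t:plate}(b), this proves the first limit.

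\smallskip\noindent
{\bf 2.} We have $J(u)-J(\hat u)=\|u-\hat u\|_{L^2}^2+\|RL(u-\hat u)\|_{L^2}^2$, and $L$ is bounded. The constrained control closest to $\hat u$ in $L^2$ is its pointwise radial truncation. Therefore $\cE_0\le\cE\le C\cE_0$, where
\[
\cE_0(\lambda):=\sup_{\|x\|\le1}\int_0^\infty\big(\|\hat u(t)\|-\lambda\big)_+^2\,dt\,.
\]
Let $0<\beta'<\beta$ and $\tau=e^{-\lambda^2/\beta'}$. For large $\lambda$, step~1 gives $\|K_\tau\|>\lambda+1$. So for some unit vector $x$ the mean of $\|\hat u\|$ over $(0,\tau)$ exceeds $\lambda+1$, and Jensen's inequality gives $\cE_0(\lambda)\ge\tau$. Hence $\liminf\lambda^{-2}\log\cE(\lambda)\ge-1/\beta$.

\smallskip\noindent
{\bf 3.} Now let $\beta'>\beta$, and choose $T_1$ with $\|\Phi(T_1)\|\le1/2$. Let $\|x\|\le1$ and $t_0\in[0,T_1]$. We apply Lemma~\ref{l:flux} to $z=P\Phi(t_0+\cdot)x$, with $T=2$. By Lemma~\ref{l:high}(b),(c), the vectors
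\[
\rho^{-1}\Pi z(0)-q\,\Pi e^{At_0}x=\mathcal K\Phi(t_0)x+q\,\Pi\big(\Phi(t_0)-e^{At_0}\big)x
\]
lie in a fixed compact subset of $X$. On that set $\|\Psi_\ell\xi\|\to0$ uniformly as $\ell\to0$. Moreover $\|e^{At_0}x\|\le1$ and $2\sqrt\rho\,q^2=\pi\beta$. By Lemma~\ref{l:trace} and \eqref{e:m}, there is $\ell\in(0,1/2]$, independent of $x$ and $t_0$, such that
\[
\rho^{-1}\|m\|_{L^2(0,2\ell;U)}\le\sqrt{\pi\beta'}\,.
\]
For $t,\delta\in(0,\ell)$, split the last integral of \eqref{e:flux} at $s-t=\delta$ and at $s-t=\ell$. Using \eqref{e:k2} on the middle part, we obtain
\[
\|\hat u(t_0+t)\|\le C_\ell+\sqrt{\beta'\log(1/\delta)}+C\int_0^\delta s^{-1/2}\|m(t+s)\|\,ds\,.
\]
The last term has norm at most $C\sqrt\delta$ in $L^2(0,\ell)$. For large $\lambda$ we choose $\delta=\exp\big(-(\lambda-C_\ell)^2/\beta'\big)$, so that the first two terms add up to $\lambda$. Covering $[0,T_1]$ by finitely many intervals of length $\ell$ gives
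\[
\int_0^{T_1}\big(\|\hat u(t)\|-\lambda\big)_+^2\,dt\le C\delta\,,
\]
with $C$ independent of $x$ and $\lambda$.

\smallskip\noindent
{\bf 4.} The control $\hat u(jT_1+\cdot)$ is optimal for an initial state of norm at most $2^{-j}$. Since $(2^{-j}a-\lambda)_+\le2^{-j}(a-\lambda)_+$, the interval $(jT_1,(j+1)T_1)$ contributes at most $4^{-j}C\delta$. Summing over $j$ gives $\cE_0(\lambda)\le C\delta$. Hence $\limsup\lambda^{-2}\log\cE(\lambda)\le-1/\beta'$, and we let $\beta'$ decrease to $\beta$.
\end{proof}

\end{document}
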